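# One Parameter-Free Method Is Nearly Optimal under Every Regular Descent Lemma in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many smoothness assumptions can be written as a descent lemma, that is, as an upper bound on the error of linearization. We call a descent lemma *regular* if it is stable under linear contractions, is nondecreasing and at most linear in the gradient norm, and is closed under pairwise maxima up to a constant rescaling. Such lemmas may have arbitrarily many coupled parameters, and may be anisotropic with an orientation that changes from point to point. They cover Lipschitz, Hölder-smooth and $(L_0,L_1)$-smooth functions.

We give one deterministic first-order method for convex minimization whose only inputs are a starting point and an accuracy $\epsilon$. Consider the task of coming within $\epsilon$ of the best value in a ball of radius $R$. Under every regular descent lemma, the method's number of oracle calls is within a polylogarithmic factor of the dimension-free minimax number for deterministic methods that know the lemma and $R$. We also determine that number up to polylogarithmic factors. It is the smallest product $kn$ for which an explicit test function with two integer parameters $(k,n)$ violates the lemma. Only oracle calls are counted.

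## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is convex and an oracle returns its value and one subgradient. For $g\in\partial f(x)$, define the remainder

$$D_{x,g}(h)=f(x+h)-f(x)-\langle g,h\rangle .$$

A descent lemma specifies which remainders may occur. Under $L$-smoothness they are at most $L\|h\|^2/2$. Under $(L_0,L_1)$-smoothness (Zhang et al., 2020), the bound also grows with $\|g\|$.

Okazaki, Yagishita and Hino (2026) asked whether adaptation to one unknown smoothness constant extends to several coupled constants. Their method, NGM-RA, keeps a region of pairs $(L_0,L_1)$ that have not been refuted and uses the most aggressive one. They left open acceleration and the extension to other parameter families.

We treat the entire descent lemma as the unknown. A *contraction* means a linear map of norm at most one between Euclidean spaces.

**Definition 1 (Regular descent lemma).** For each $s\ge0$, let $\mathcal M(s)$ be a set of convex functions $\phi:\mathbb R^k\to[0,\infty)$ with $\phi(0)=0$, where $k$ is arbitrary. The family $\mathcal M$ is *regular with constant $K\ge1$* if the following hold.

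- **(M1)** If $\phi\in\mathcal M(s)$ and $A$ is a contraction, then every convex $\chi$ with $0\le\chi\le\phi\circ A$ belongs to $\mathcal M(s)$.
- **(M2)** $\mathcal M(s)\subset\mathcal M(s')$ for $s\le s'$, and $t\mathcal M(s)\subset\mathcal M(ts)$ for $0<t\le1$.
- **(M3)** If $\phi_1,\phi_2\in\mathcal M(s)$ have the same domain, then $\max\{\phi_1,\phi_2\}(\cdot/K)\in\mathcal M(s)$.

The class $\mathcal F(\mathcal M)$ consists of the finite convex functions with $D_{x,g}\in\mathcal M(\|g\|)$ for all $x$ and all $g\in\partial f(x)$.

Condition (M1) says that no coordinate system is preferred. Condition (M2) permits at most linear growth in the gradient norm. Condition (M3) plays the role of a triangle inequality, and holds with $K=1$ for radial bounds.

This leads to the following question.

*Is there one method that, knowing nothing about $\mathcal M$, is nearly as fast as the best method designed for $\mathcal F(\mathcal M)$? If so, what determines its speed?*

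Such a method exists, and the only relevant feature of $\mathcal M$ is a two-dimensional region. Section 2 presents the method, Section 3 states the bounds, and Section 4 evaluates them in examples. The longer proofs are in Appendix A.

### 1.1 Our Contributions

- We define an index $\mathcal N$ by testing explicit functions for membership in $\mathcal M$. For every regular $\mathcal M$, it equals the deterministic dimension-free oracle complexity of Section 1.3, up to polylogarithmic factors (Theorems 6 and 8).
- We give one parameter-free method that attains this complexity, up to polylogarithmic factors, for all regular $\mathcal M$ and all radii simultaneously (Corollary 9).
- We compute the index in several cases. In particular, complexities need not add. A smooth remainder and a nonsmooth anisotropic remainder can each have complexity $\tilde\Theta(N)$ while their sum has complexity $\tilde\Theta(N^{4/3})$.

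### 1.2 Related Work

**Universal methods.** Nesterov (2015) and Lan (2015) attain the optimal rates for all Hölder exponents. Grimmer (2024) shows that these rates add for sums of Hölder-smooth terms. The closest general results are those of Nesterov (2025), who allows an arbitrary radial curvature bound, and Kuruzov et al. (2026), who adapt to scalar curvature and growth profiles and prove matching lower bounds for a family of such profiles. These works measure curvature through the length of the step.

**Generalized and anisotropic smoothness.** For $(L_0,L_1)$-smooth convex problems, Vankov et al. (2025) obtain the term $(L_1R)^{2/3}$ with a line search. Rudomanov et al. (2026) prove it optimal up to logarithms when the initial gap is bounded. Liu et al. (2023) exploit spectral decay for quadratics and for functions with a Lipschitz Hessian. Kunstner et al. (2023) use cutting planes to search for a fixed diagonal preconditioner.

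| Reference | Assumption | Parameter-free | Convex guarantee |
|---|---|---|---|
| Nesterov (2015) | Hölder | given $\epsilon$ | optimal |
| Kuruzov et al. (2026) | scalar profiles | yes | optimal on their profile classes |
| Rudomanov et al. (2026) | $(L_0,L_1)$ | no | optimal up to logarithms |
| Borodich and Kovalev (2026) | $(L_0,L_1)$ | yes | $\tilde O(\sqrt{L_0R^2/\epsilon}+L_1^3R^3)$ |
| Okazaki et al. (2026) | $(L_0,L_1)$ | yes | $\tilde O(L_0R^2/\epsilon+L_1R)$ |
| **This paper** | any regular descent lemma | given $\epsilon$ | optimal up to polylogarithms |

We know of no earlier result that gives one nearly optimal method, or a complexity formula, at this level of generality. On their own classes, the specialized optimal methods have fewer logarithmic factors and much cheaper iterations.

### 1.3 Assumptions and Notation

Let $B(x,\rho)$ be the closed Euclidean ball. Fix $R,\epsilon>0$ and $\Delta\ge3\epsilon$, and put $f_R^*=\min_{B(x^0,R)}f$. An *$\epsilon$-solution* is any $x\in\mathbb R^d$ with $f(x)\le f_R^*+\epsilon$. If the ball contains a minimizer, this is ordinary $\epsilon$-optimality. Neither our upper bound nor our lower bound assumes that a minimizer exists.

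**Assumption 1.** The family $\mathcal M$ is regular with constant $K$, $f\in\mathcal F(\mathcal M)$, and $f(x^0)-f_R^*\le\Delta$.

Let $N^*\ge1$ be the least number such that, in every dimension, some deterministic method queries an $\epsilon$-solution within $N^*$ calls for every such $f$. That method may know $\mathcal M,R,\Delta,\epsilon$ and may query anywhere.

Let $\operatorname{hub}(t)=t^2/2$ for $|t|\le1$ and $\operatorname{hub}(t)=|t|-1/2$ otherwise. Put $\psi(t)=\min\{t^2,|t|\}$, so that $\psi/2\le\operatorname{hub}\le\psi$. The test functions on $\mathbb R^k$ are

$$T_k(h)=\max\{\operatorname{hub}(\|h\|),\ \sqrt k\,\|h\|_\infty-1\},\qquad T[k,\rho,\sigma](h)=\sigma\rho\,T_k(h/\rho).$$

They satisfy

$$T_k(h)\le\psi(\sqrt k\,\|h\|_\infty).\tag{1}$$

**Definition 2 (Region and index).** With $\rho_n=Rn^{-3/2}$ and $s_n=\epsilon\sqrt n/R$, let

$$\mathcal T=\{(k,n)\in\mathbb Z_{\ge1}^2:\ T[k,\rho_n,s_n]\notin\mathcal M(s_n)\},\qquad \mathcal N=\inf_{(k,n)\in\mathcal T}kn .$$

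We write $C$ for absolute constants and $C_K$ for constants that depend only on $K$. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and logarithmic factors, whose exponents may depend on $K$.

## 2 Accelerated Localization Method with Region-based Adaptation

The method, ALM-RA, replaces a normalized gradient step by $m$ cutting-plane steps. These use the center-of-gravity rule of Levin (1965) and Newman (1965), with a Gaussian weight.

**Algorithm 1: LOC$(y,\rho,m)$**

1. Let $\gamma$ be the Gaussian measure with mean $y$ and covariance $r^2I$, where $r=5\rho/\sqrt m$. Set $P_0=\mathbb R^d$.
2. For $i=1,\dots,m$:
   - Query the centroid $x_i$ of $\gamma$ restricted to $P_{i-1}$, and set $\ell_i=f(x_i)+\langle g_i,\cdot-x_i\rangle$.
   - If $g_i=0$, return $(x_i,\ell_i)$. Otherwise set $P_i=P_{i-1}\cap\{x:\langle g_i,x-x_i\rangle\le0\}$.
3. Return the best queried point $w$ and a convex combination $\ell$ of the $\ell_i$ with $\min_{B(y,\rho)}\ell=\min_{B(y,\rho)}\max_i\ell_i$.

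The combination exists by the minimax theorem, and it satisfies $\ell\le f$.

**Algorithm 2: ALM-RA$(x^0,\epsilon)$**

Query $g^0\in\partial f(x^0)$. Stop if $g^0=0$, and otherwise put $R_0=\epsilon/\|g^0\|$. Go through all pairs of powers of two $N\ge2$, $J\ge1$ in nondecreasing order of $NJ\log_2^2(2J)$. For each pair, run the following epoch.

1. Set $x=z=x^0$, $A=R_0^2/\epsilon$, $t=0$, and
$$E=\{1,2,4,\dots,N/2\}\times\{R_0,2R_0,\dots,2^JR_0\}.$$
2. While $E\ne\emptyset$ and $t\le9J$:
   - Choose $(m,b)\in E$ with the largest $b$. Set $\alpha=m/N$, $\rho=b\alpha^{3/2}$ and $y=(1-\alpha)x+\alpha z$.
   - Compute $(w,\ell)=\mathrm{LOC}(y,\rho,m)$. Set $g=\nabla\ell$ and $t\gets t+\alpha$.
   - **Failure.** If $f(w)>\ell(y)-\rho\|g\|+\alpha\epsilon/2$, delete $(m,b)$ from $E$.
   - **Success.** Otherwise set $a=\min\{\alpha A,\ \rho/(\alpha\|g\|)\}$, with $\rho/0=\infty$. Update $z\gets z-ag$ and $A\gets A+a$, and replace $x$ by the better of $x$ and $w$.

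At any time, the output is the best point queried so far. An epoch uses at most $10NJ$ calls.

The rule of choosing the most aggressive unrefuted pair comes from Okazaki et al. (2026). Here a pair describes the cost and radius of a step, so it does not refer to any particular assumption. The radius $b\alpha^{3/2}$ follows ball-oracle acceleration (Carmon et al., 2020). The clipped weight is related to the damping of Carmon et al. (2022), and the tolerance follows Nesterov (2015).

## 3 Theoretical Analysis

The analysis has two halves. A failure of LOC forces a test function into $\mathcal M$, so any excluded test function gives a step that cannot fail. Conversely, if $\mathcal M$ contains the test functions at all scales, then $\mathcal F(\mathcal M)$ contains a function that is hard for every deterministic method.

### 3.1 Preliminaries

Assumption 1 holds throughout. The first lemma trades dimension for slope, which lets us absorb logarithmic losses without changing $R$, $\epsilon$ or $\mathcal M$.

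**Lemma 1 (Rescaling).** Let $s,s'>0$ and $\Lambda\ge1$, and suppose $T[k,\rho,\sigma]\in\mathcal M(s)$. Then $T[k',\rho',\sigma']\in\mathcal M(s')$ whenever

$$k\ge4\Lambda^2k',\qquad \rho'\ge\Lambda\rho,\qquad \sigma'\le\Lambda\sigma\min\{1,s'/s\}.$$

**Lemma 2 (Curvature at a controlled gradient).** Let $\lambda,\mu,\varrho>0$ and $\tilde D(v)=\min_{v'}\{D_{x,g}(v')+\lambda\|v-v'\|\}$. Suppose that a contraction $A:\mathbb R^k\to\mathbb R^d$ and a vector $b$ satisfy

$$\tilde D(Ah)-\langle b,h\rangle\ge2\mu\qquad\text{whenever }\|h\|=\varrho .$$

Then the function $\mu\operatorname{hub}(\|\cdot\|/\varrho)$ on $\mathbb R^k$ belongs to $\mathcal M(\|g\|+\lambda)$.

**Lemma 3 (A crude bound).** If $\mathcal N<\infty$, there is $M$ with $1\le M\le(2\mathcal N)^{C_K}$ such that

$$D_{x,g}(h)\le\epsilon+R\|g\|\qquad\text{for all }x,\ g\in\partial f(x),\ \|h\|\le R/M.$$

Moreover, $R\|g^0\|\le6M^2(\Delta+\epsilon)$.

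### 3.2 What a Failure Reveals

**Theorem 4 (A failure yields a test function).** Let $\rho,\delta>0$ and $0<\theta\le1/8$, and put $\beta=1/(1600\log(1/\theta))$. Suppose that

$$D_{x,g}(h)\le(\delta+\rho\|g\|)/2\qquad\text{for all }x,\ g\in\partial f(x),\ \|h\|\le\theta\rho.\tag{2}$$

Let $m\ge Ck\log^3(k/\theta)$ with $C$ sufficiently large. If LOC$(y,\rho,m)$ returns $(w,\ell)$ with $f(w)>\min_{B(y,\rho)}\ell+\delta$, then

$$\beta\delta\,T_k\big(\cdot/(60K\rho)\big)\in\mathcal M(2\delta/\rho).$$

The proof shows that, after a failure, a Gaussian vector is typically far from a certain polyhedron with $m$ facets. Restricted invertibility then gives the $\ell_\infty$ part of $T_k$. A random subspace and Lemma 2 give the Huber part.

### 3.3 Upper Bound on the Oracle Complexity

**Lemma 5 (One epoch).** Let $R_0<R\le2^JR_0$. If some pair $(m,b)$ with $b\ge R$ is never deleted during epoch $(N,J)$, then the epoch ends with an $\epsilon$-solution.

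**Theorem 6 (Complexity of ALM-RA).** Suppose that Assumption 1 holds and $\mathcal N<\infty$. Put $\bar J=\log_2(2\mathcal N+\Delta/\epsilon)$. ALM-RA queries an $\epsilon$-solution within

$$C_K\,\mathcal N\log^6(2\mathcal N)\,\bar J\log^2(2\bar J)$$

oracle calls.

*Proof.* If $R\le R_0$, then $x^0$ is an $\epsilon$-solution. Otherwise take $(k_0,n_0)\in\mathcal T$ with $k_0n_0=\mathcal N$. With $M$ from Lemma 3, put $\theta=1/(8M)$, take $\beta$ from Theorem 4, and set

$$\Lambda=120K/\beta,\qquad k=\lceil4\Lambda^2k_0\rceil .$$

Let $m$ and $n$ be the least powers of two with

$$m\ge Ck\log^3(k/\theta),\qquad n^{3/2}\ge120K\Lambda\,n_0^{3/2}.$$

Since $\log M\le C_K\log(2\mathcal N)$, we have $N:=mn\le C_K\mathcal N\log^6(2\mathcal N)$. Let $J$ be the least power of two with $2^JR_0\ge R$. Lemma 3 gives $J\le C_K\bar J$.

In epoch $(N,J)$, consider the pair $(m,b)$ with $R\le b<2R$. Its tolerance is $\delta=\epsilon/(2n)$, and its radius satisfies $\rho_n\le\rho<2\rho_n$. For $\|h\|\le\theta\rho$, Lemma 3 and convexity give

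$$D_{x,g}(h)\le\frac{\epsilon+R\|g\|}{4n^{3/2}}\le\frac{\delta+\rho\|g\|}2 .$$

Thus (2) holds. If the pair failed, Theorem 4 would give

$$T[k,\ 60K\rho,\ s/\Lambda]\in\mathcal M(s),\qquad s=2\delta/\rho .$$

Our choice of $n$ ensures $\rho_{n_0}\ge60K\Lambda\rho$ and $s\ge s_n/2\ge s_{n_0}$. Lemma 1 would then give $T[k_0,\rho_{n_0},s_{n_0}]\in\mathcal M(s_{n_0})$, a contradiction. Hence the pair is never deleted, and Lemma 5 applies.

Finally, put $Q=NJ\log_2^2(2J)$. The epochs up to this one whose second parameter is $2^i$ use at most $20Q/(i+1)^2$ calls in total. Summing over $i\ge0$ gives $O(Q)$. ∎

### 3.4 Lower Bound on the Oracle Complexity

We need a function that reveals one coordinate per query and whose remainders are all bounded by test functions. As in Rudomanov et al. (2026), we obtain a chain by conjugating a function on a polytope. The regularizer here is designed to give property (c).

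**Lemma 7 (A universal hard function).** Let $N\ge4$ be a power of two, $\mathcal L=\log N$, and $k_j=\lceil13j\mathcal L\rceil$. There is a differentiable convex $H:\mathbb R^N\to\mathbb R$ with the following properties.

**(a)** $\max_ia_i-24N\mathcal L\le H(a)\le\max_ia_i$.

**(b)** On the open set $\{a:|a_l|<1/2\text{ for all }l\ge i\}$, $H$ depends only on $a_1,\dots,a_i$.

**(c)** For every $a$, with $p=\nabla H(a)$, there are contractions $A_j:\mathbb R^N\to\mathbb R^{k_j}$ such that, for all $h$,

$$H(a+h)-H(a)-\langle p,h\rangle\le C\mathcal L^2\max_{j\in\{1,2,4,\dots,N\}}\min\{1,\|p\|\sqrt j\}\ j\,T_{k_j}\!\left(\frac{48A_jh}{j^{3/2}}\right).$$

**Theorem 8 (Lower bound).** For every regular $\mathcal M$ and all $R,\epsilon>0$ and $\Delta\ge3\epsilon$,

$$N^*\ge\frac{\mathcal N}{C_K\log^{C_K}(2+\mathcal N)} .$$

If $\mathcal N=\infty$, then $N^*=\infty$.

*Proof.* Take $x^0=0$ and $d=2N$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_N$, let

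$$F(x)=\eta H(GU^\top x/\eta),\qquad \eta=\frac{\epsilon}{25N\mathcal L},\qquad G=\frac{2\epsilon\sqrt N}R .$$

The minimum of $\max_i\langle u_i,x\rangle$ over $B(0,R)$ is $-R/\sqrt N$. By (a), $F(0)\le0$ and $-3\epsilon\le F_R^*\le-2\epsilon$. The initial gap is therefore at most $\Delta$.

Use the resisting oracle of Nemirovski and Yudin (1983). After query $x_i$, choose $u_i$ orthogonal to $x_1,\dots,x_i$ and $u_1,\dots,u_{i-1}$. By (b), the answer at $x_i$ does not depend on later choices. By (a), $F(x_i)>-\epsilon$. Thus none of the first $N$ queries is an $\epsilon$-solution.

It remains to place $F$ in $\mathcal F(\mathcal M)$. Consider a point with gradient norm $s$. Here $s>0$, because $F$ is unbounded below. By (c), the remainder is bounded by the maximum of the functions $T[k_j,\varrho_j,\sigma_j]$ composed with contractions, where

$$\varrho_j=\frac{\rho_{N/j}}{2400\mathcal L},\qquad \sigma_j=C_1\mathcal L^2\min\{s_{N/j},s\},$$

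and $C_1\ge1$ is absolute. Put $K_2=K^{\lceil\log_2(1+\log_2N)\rceil}$. By (M1) and repeated use of (M3), it suffices that

$$T[k_j,\ \varrho_j/K_2,\ K_2\sigma_j]\in\mathcal M(s)\quad\text{for every }j.\tag{3}$$

Set

$$\Lambda=C_1K_2\mathcal L^2,\qquad k=\lceil4\Lambda^2\rceil k_j,\qquad n=\lceil(2400\mathcal LK_2\Lambda)^{2/3}\rceil N/j .$$

Then $kn\le CK_2^4\mathcal L^7N$. If this bound is less than $\mathcal N$, then $T[k,\rho_n,s_n]\in\mathcal M(s_n)$, and Lemma 1 gives (3).

Since $K_2\le K(1+\log_2N)^{\log_2K}$, the largest admissible power of two $N$ proves the claim. If no $N\ge4$ is admissible, then $\mathcal N\le C_K$ and the claim is trivial. If $\mathcal N=\infty$, every $N$ is admissible. ∎

Combining Theorems 6 and 8 gives the main result.

**Corollary 9 (Simultaneous near-optimality).** For every regular $\mathcal M$, every $R>0$ and every $f$ satisfying Assumption 1, ALM-RA$(x^0,\epsilon)$ queries an $\epsilon$-solution within

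$$C_K\,N^*\log^{C_K}(N^*+\Delta/\epsilon)$$

oracle calls. Moreover, $N^*=\tilde\Theta(\mathcal N)$.

## 4 Examples

In each case below, $\mathcal M(s)$ consists of all nonnegative convex functions bounded by the stated expression for some admissible matrix $A$. The matrix may therefore vary from point to point. We write $\sigma_j(A)$ for its $j$-th largest singular value.

**Proposition 10.** The following families are regular and have the stated indices.

**(i)** For $(L_0+L_1s)(e^{L_1\|h\|}-1-L_1\|h\|)/L_1^2$,

$$\mathcal N\asymp1+\sqrt{L_0R^2/\epsilon}+(L_1R)^{2/3}.$$

**(ii)** For $Ls^b\|Ah\|^{1+\nu}$, where $b,\nu\in[0,1]$, $a\ge0$ and $\sigma_j(A)\le j^{-a}$,

$$\mathcal N\asymp_a1+\left(\frac{LR^{1+\nu-b}}{\epsilon^{1-b}}\right)^{2/\max\{1+3\nu-b,\ (1+\nu)(1+2a)\}} .$$

**(iii)** For $L\|h\|^2+G\|Ah\|$ with $\|A\|_F\le1$, put $X=LR^2/\epsilon$ and $Y=GR/\epsilon$. Then

$$\mathcal N\asymp1+\sqrt X+Y+X^{1/3}Y^{2/3}.$$

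Family (i) covers every convex $(L_0,L_1)$-smooth function (Vankov et al., 2025, Lemma 2.5). Family (ii) with $a=b=0$ recovers the classical Hölder rates.

Family (ii) also covers empirical risks $q^{-1}\sum_{i\le q}\varphi_i(\langle a_i,x\rangle)$ with $\|a_i\|\le1$ and convex losses whose subgradients are $\nu$-Hölder with constant $L$. By Jensen's inequality, their remainders are at most $L\|Ah\|^{1+\nu}$ with $\|A\|_F\le1$, so we may take $a=1/2$. ALM-RA then needs $\tilde O(1+R(L/\epsilon)^{1/(1+\nu)})$ calls. For the hinge loss, this is $\tilde O(1+R/\epsilon)$ black-box subgradient calls, with no access to the data.

In family (iii), the choice $X=N^2$ and $Y=N$ gives the failure of additivity stated in Section 1.1.

## 5 Conclusion and Future Work

In deterministic convex minimization, not knowing a regular descent lemma costs only a polylogarithmic factor, however many parameters the lemma has. The complexity is determined by the two-dimensional region $\mathcal T$.

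The result has several limitations. We count oracle calls and assume exact centroids, so ALM-RA is not proposed as a practical method. The lower bound concerns deterministic methods in high dimension, with accuracy measured against the best value in a ball. Definition 1 excludes superlinear growth in the gradient norm and assumptions that violate (M3). It also does not exploit lower curvature bounds or a prescribed coordinate system. Whether a comparable theorem holds in those settings, or for nonconvex objectives, is left open.

## Appendix A. Missing Proofs

We use four standard facts.

**(F1)** A half-space containing the centroid of a log-concave probability density has probability at least $1/e$. This is Grünbaum's inequality in the form given by Lovász and Vempala (2007).

**(F2)** Let $\Pi$ be an orthogonal projector on $\mathbb R^\kappa$ of rank at least $\kappa/2$. There is a set of $\lfloor\kappa/8\rfloor$ coordinates such that $\|\Pi t\|^2\ge\|t\|^2/8$ for every $t$ supported on that set. This is a case of restricted invertibility (Spielman and Srivastava, 2012).

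**(F3)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It falls $t$ below its mean with probability at most $e^{-t^2/2}$. A standard Gaussian $m\times k$ matrix has expected norm at most $\sqrt m+\sqrt k$.

**(F4)** If $c$ minimizes $f$ over a ball that contains $B(w,\rho)$, then some $g\in\partial f(c)$ satisfies $f(w)\ge f(c)+\rho\|g\|$. Indeed, optimality gives $g$ with $\langle g,x-c\rangle\ge0$ on the ball, so $\langle g,w-c\rangle\ge\rho\|g\|$.

### A.1 Proofs for Subsection 3.1

**Proof of Lemma 1.** We first show that $\Lambda^2T_{k'}(h/\Lambda)\le T_k(h,0)$. The $\ell_\infty$ term satisfies this inequality directly. For $\|h\|\le1$, the two Huber terms agree. For $\|h\|\ge1$,

$$\Lambda^2\operatorname{hub}(\|h\|/\Lambda)\le\Lambda\|h\|\le2\Lambda\|h\|-1\le\sqrt k\,\|h\|_\infty-1 .$$

Thus $T[k',\Lambda\rho,\Lambda\sigma]\in\mathcal M(s)$ by (M1). By convexity, $T[k,\rho,\sigma]$ is nonincreasing in $\rho$. It is also linear in $\sigma$. Multiply by $\min\{1,s'/s\}$ and apply (M2) and (M1). ∎

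**Proof of Lemma 2.** We use a touching argument of Alexandrov–Bakelman–Pucci type. The convex function $\chi(h)=\tilde D(Ah)-\langle b,h\rangle$ vanishes at zero. Hence $\chi(h)\ge2\mu\|h\|/\varrho$ for $\|h\|\ge\varrho$.

The function $\zeta(h)=4\mu\operatorname{hub}(\|h\|/(2\varrho))$ is strictly smaller on that set. Therefore $\chi-\zeta$ has a global minimizer $h_0$ with $\|h_0\|\le\varrho$.

The remainder of $\zeta$ at $h_0$ equals $\mu\|h\|^2/(2\varrho^2)$ for $\|h\|\le\varrho$. By convexity along rays, it is at least $\mu\operatorname{hub}(\|h\|/\varrho)$ everywhere. With $b'=b+\nabla\zeta(h_0)$, we obtain

$$\tilde D(Ah_0+Ah)-\tilde D(Ah_0)\ge\langle b',h\rangle+\mu\operatorname{hub}(\|h\|/\varrho).$$

The subgradient chain rule gives $b'=A^\top v$ with $v\in\partial\tilde D(Ah_0)$. Since $\tilde D$ is $\lambda$-Lipschitz, $\|v\|\le\lambda$.

Let $x'$ attain the minimum that defines $\tilde D(Ah_0)$. For every $u$,

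$$D_{x,g}(x'+u)-D_{x,g}(x')\ge\tilde D(Ah_0+u)-\tilde D(Ah_0).$$

Hence $g+v\in\partial f(x+x')$ and $D_{x+x',g+v}(Ah)\ge\mu\operatorname{hub}(\|h\|/\varrho)$. Apply (M1) and (M2). ∎

**Proof of Lemma 3.** Take $(k,n)\in\mathcal T$ with $kn=\mathcal N$. Put

$$K_1=K^{\lceil\log_2(3k)\rceil},\qquad M=128kn^2K_1^2,\qquad \varrho=R/M .$$

Write $D=D_{x,g}$ and $\lambda=\epsilon/R+\|g\|$. Suppose that $D(h_1)>R\lambda$ for some $\|h_1\|\le\varrho$. A subgradient of $D$ at $h_1$ then has norm greater than $M\lambda$. If $u$ is its unit direction,

$$D(h)\ge M\lambda(\langle u,h\rangle-\varrho)_+ .$$

So the two functions $M\lambda(\pm t-\varrho)_+$ belong to $\mathcal M(2\lambda)$.

The envelope of Lemma 2 satisfies $\tilde D(tu)\ge\lambda(t-\varrho)_+$. Thus $\tilde D(tu)-\lambda t/2\ge\lambda\varrho$ at $t=\pm4\varrho$. Lemma 2 puts $\frac{\lambda\varrho}2\operatorname{hub}(t/(4\varrho))$ in $\mathcal M(2\lambda)$.

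Multiply these three functions by $\epsilon/(2R\lambda)$. By (M2), the results belong to $\mathcal M(\epsilon/R)\subset\mathcal M(s_n)$. Their maximum is at least $\frac{M\epsilon}{128}\psi(t/R)$: use the Huber function for $|t|\le2\varrho$ and the other two elsewhere.

Apply the three functions to each of $k$ coordinates, and use (M3) repeatedly. This gives a member of $\mathcal M(s_n)$ that is at least

$$\frac{M\epsilon}{128}\,\psi\!\left(\frac{\|h\|_\infty}{K_1R}\right)\ge\frac\epsilon n\,\psi\!\left(\frac{\sqrt k\,\|h\|_\infty}{\rho_n}\right)\ge T[k,\rho_n,s_n](h).$$

The last step is (1). This contradicts $(k,n)\in\mathcal T$ and proves the first claim.

For the second claim, let $c$ minimize $f$ over $B(x^0,\varrho/2)$. By (F4), some $g\in\partial f(c)$ has $R\|g\|\le2M\Delta$. The vector $g^0-g$ is a subgradient of $D_{c,g}\ge0$ at $x^0-c$. The first claim therefore gives $\frac\varrho2\|g^0-g\|\le\epsilon+2M\Delta$. Together, the two bounds give $R\|g^0\|\le6M^2(\Delta+\epsilon)$. ∎

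### A.2 Proof of Theorem 4

Translate so that $y=0$. For large $C$, the hypothesis on $m$ implies

$$m\ge400,\qquad \beta^2m\ge64k\log(25/\beta),\qquad m\ge320^2k\log m .$$

Since LOC failed, it made all $m$ cuts. With $\hat f=\max_i\ell_i$, there is $u\in B(0,\rho)$ such that $\hat f(u)<f(w)-\delta$. Also $\{\hat f\le f(w)\}\subset P_m$, because $w$ is the best query.

Let $c$ minimize $f$ over $B(0,\|w\|+\rho)$, and take $g$ from (F4). Put $\bar\delta=\delta+\rho\|g\|$, so that $f(c)+\bar\delta\le f(w)+\delta$. Define

$$D=D_{c,g},\qquad \hat D(h)=\hat f(c+h)-f(c)-\langle g,h\rangle\le D(h),$$

$$W=\{\xi:\hat D(4r\xi)\le\bar\delta/2\}.$$

With $b_i=f(c)-\ell_i(c)\ge0$ and $a_i=4r(g_i-g)/(b_i+\bar\delta/2)$, we have

$$W=\{\xi:\max_i\langle a_i,\xi\rangle\le1\},\qquad D(4r\xi)\ge\tfrac{\bar\delta}2\big(\max_i\langle a_i,\xi\rangle-1\big)_+ .\tag{4}$$

Let $V$ be the span of the $a_i$, so $\dim V\le m$. Below, $\xi$ is a standard Gaussian vector and $\Pi_Z$ denotes projection onto a closed convex set $Z$.

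**Step 1: the polyhedron is far from a Gaussian vector.** We claim that

$$\mathbb E\operatorname{dist}(\xi,W)^2>\beta^2m.\tag{5}$$

Suppose not, and put $q(\xi)=\xi-\Pi_W\xi\in V$. This map is Lipschitz and piecewise affine, and its derivative is almost everywhere an orthogonal projector. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E\operatorname{div}q=\mathbb E\langle\Pi_V\xi,q\rangle\le\beta m .$$

Note that $\rho/(4r)=\sqrt m/20$. By Markov's inequality, the event

$$\Omega=\{\langle g,\xi\rangle\le0,\ \ \|q\|\le\rho/(4r),\ \ \operatorname{div}q\le8\beta m\}$$

has probability at least $\frac12-400\beta^2-\frac18\ge\frac14$.

The map $\Xi(\xi)=\Pi_W\xi+\theta q=\xi-(1-\theta)q$ is strongly monotone, hence injective. Its Jacobian determinant is $\theta^{\operatorname{div}q}$, which is at least $e^{-m/200}$ on $\Omega$.

On $\Omega$, condition (2) gives $\theta q\in W$, so $\Xi/2\in W$. Also $2r\langle g,\Xi\rangle\le\rho\|g\|/2$. Consequently

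$$\hat f(c+2r\Xi)\le f(c)+\bar\delta\le f(w)+\delta .$$

The midpoint of $u$ and $c+2r\Xi$ therefore lies in $P_m$. This midpoint is $r(z+\Xi)$, where $z=(u+c)/(2r)$.

Put $\tau=\|z\|+\rho/(4r)$. Since $0\in W$, we have $\langle\xi,q\rangle\ge0$. Hence, on $\Omega$,

$$\|z+\Xi\|^2\le\|\xi\|^2+2\langle\xi,z\rangle+\tau^2 .$$

Cauchy–Schwarz gives $\mathbb E[\langle\xi,z\rangle\mid\Omega]\le2\|z\|$. A change of variables and Jensen's inequality now yield

$$\Psi:=-\log\gamma(P_m)\le\frac m{200}+\log4+2\tau+\frac{\tau^2}2\le\frac m{200}+\frac{(\tau+2)^2}2 .$$

The point $w$ is the centroid of $\gamma$ restricted to a set containing $P_m$. Jensen's inequality for $x\mapsto e^{\langle w,x\rangle/r^2}$ therefore gives $\|w\|\le r\sqrt{2\Psi}$. It follows that

$$\tau\le\frac{\|w\|}{2r}+\frac{5\rho}{4r}\le\frac{\sqrt{2\Psi}}2+\frac{\sqrt m}4 .$$

Substituting into $\sqrt{2\Psi}\le0.1\sqrt m+\tau+2$ gives

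$$\sqrt{2\Psi}\le0.7\sqrt m+4\le0.9\sqrt m,$$

so $\Psi\le0.405m$. But (F1) gives $\Psi\ge m\log\frac e{e-1}>0.45m$. This contradiction proves (5).

**Step 2: the $\ell_\infty$ part.** Put $\kappa=\lfloor\beta^2m\rfloor\ge16k$ and $\omega=(8\log m)^{-1/2}$.

Suppose that all $a_i$ lie within distance $\omega$ of a subspace $Z$ with $\dim Z<\kappa$. A Gaussian tail bound shows that $\xi-\Pi_Z\xi\in W$ except with probability at most $m^{-3}$. We always have $\operatorname{dist}(\xi,W)\le\|\Pi_V\xi\|$, and $\mathbb E\|\Pi_V\xi\|^4\le3m^2$. Hence

$$\mathbb E\operatorname{dist}(\xi,W)^2\le\kappa-1+\sqrt{3/m}\le\beta^2m,$$

contrary to (5). So no such subspace exists.

Choose $\kappa$ of the $a_i$ spanning a parallelepiped of maximal volume. Each is farther than $\omega$ from the span of the others, since otherwise an exchange would increase the volume. Their Gram matrix $Q$ thus satisfies $\operatorname{tr}Q^{-1}\le\kappa/\omega^2$. Therefore $Q\succeq(\omega^2/2)\Pi$ for an orthogonal projector $\Pi$ of rank at least $\kappa/2$.

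By (F2), some $2k$ of these vectors, say $a_1,\dots,a_{2k}$, form a matrix with smallest singular value at least $\omega/4$. There is then a linear map $A_1:\mathbb R^k\to\mathbb R^d$ with

$$\langle a_j,A_1h\rangle=h_j,\qquad \langle a_{k+j},A_1h\rangle=-h_j,\qquad \|A_1\|\le16\sqrt{\log m}.$$

For the contraction $A=A_1/(16\sqrt{\log m})$, inequality (4) gives

$$D(Ah)\ge\frac{\bar\delta}2\left(\frac{\sqrt m\,\|h\|_\infty}{320\rho\sqrt{\log m}}-1\right)_+\ge\frac{\bar\delta}2\left(\frac{\sqrt k\,\|h\|_\infty}\rho-1\right)_+ .\tag{6}$$

**Step 3: the Huber part.** We use the net argument from Milman's proof of Dvoretzky's theorem. By (5) and (F3), $\mathbb E\operatorname{dist}(\xi,W)\ge\frac34\beta\sqrt m$.

Let $\Gamma:\mathbb R^k\to V$ be a standard Gaussian map. For each fixed unit vector $h$,

$$\mathbb P\{\operatorname{dist}(\Gamma h,W)<\beta\sqrt m/2\}\le e^{-\beta^2m/32}.$$

The unit sphere has a $(\beta/12)$-net with at most $(25/\beta)^k$ points. The union of these bad events over the net has probability below $1/3$. Meanwhile $\|\Gamma\|\le3\sqrt m$ with probability at least $1/3$. So some $\Gamma$ satisfies this norm bound and

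$$\operatorname{dist}(\Gamma h,W)\ge\beta\sqrt m/4\qquad\text{for every unit vector }h.$$

Put $A'=\Gamma/(3\sqrt m)$. For $\|h\|=60\rho$, the point $A'h$ is at distance at least $5\beta\rho$ from $4rW$, which contains $\{D\le\bar\delta/2\}$. With $\lambda=\bar\delta/\rho$, the envelope of Lemma 2 therefore satisfies

$$\tilde D(A'h)\ge\min\{\bar\delta/2,\ 5\beta\bar\delta\}\ge2\beta\bar\delta .$$

Since $\|g\|\le\bar\delta/\rho$, Lemma 2 gives

$$\beta\bar\delta\operatorname{hub}\big(\|\cdot\|/(60\rho)\big)\in\mathcal M(2\bar\delta/\rho).$$

**Step 4: combining the parts.** The last function in (6) belongs to the same set. The maximum of the two functions is at least $\beta\bar\delta\,T_k(\cdot/(60\rho))$. Apply (M3) and (M1), and then (M2) with $t=\delta/\bar\delta$. ∎

### A.3 Proof of Lemma 5

Let $u$ minimize $f$ over $B(x^0,R)$. Define

$$e=f(x)-f(u)-\epsilon/2,\qquad \mathcal V=Ae+\tfrac12\|z-u\|^2 .$$

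Initially $\mathcal V\le3R^2/2$, since $e\le R\|g^0\|$ and $R_0<R$.

Consider a successful step, and mark updated values by a plus sign. The acceptance test and $\ell\le f$ give

$$\alpha(\ell(z)-\ell(u))=\ell(y)-(1-\alpha)\ell(x)-\alpha\ell(u)\ge e^+-(1-\alpha)e+\rho\|g\| .$$

Using $e^+\le e$, $a\le\alpha A$ and $a\|g\|\le\rho/\alpha$, we get

$$\mathcal V^+-\mathcal V\le\Big(A-\frac{a(1-\alpha)}\alpha\Big)(e^+-e)-\frac{a\rho}\alpha\|g\|+\frac{a^2}2\|g\|^2\le-\frac{a^2}2\|g\|^2 .$$

Suppose that the epoch ends with $e>\epsilon/2$. At its end, $\mathcal V>0$ and $A\le3R^2/\epsilon$. Every chosen pair has $b\ge R$. We bound the sum of $\alpha$ over three kinds of steps.

- A success with $a=\rho/(\alpha\|g\|)$ lowers $\mathcal V$ by at least $R^2\alpha/2$. These steps contribute at most $3$.
- A success with $a=\alpha A$ multiplies $A$ by $1+\alpha\ge2^\alpha$. These steps contribute at most $\log_2(3R^2/R_0^2)\le2J+2$.
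- Each pair fails at most once. Failures therefore contribute at most $J+1$.

Thus $t\le3J+6\le9J$ at the end, while $E\neq\emptyset$. This contradicts the stopping rule. ∎

### A.4 Proof of Lemma 7

For $p$ in the probability simplex of $\mathbb R^N$, put

$$S_i=\sum_{l\ge i}p_l,\qquad \tilde S_i=S_i+N^{-3},\qquad \tilde p_i=p_i+N^{-3}.$$

Define

$$\Theta(p)=\sum_{i=1}^N\tilde S_i\log\frac{N^6\tilde S_i^3}{\tilde p_i},\qquad H(a)=\max_p\{\langle a,p\rangle-\Theta(p)\}.$$

**Properties (a) and (b).** The $i$-th term of $\Theta$ is at most $2\log(8N^9)\le24\mathcal L$. It is at least $2\tilde S_i\log(N^3\tilde S_i)\ge2S_i$, and it vanishes when $S_i=0$. This proves (a).

Now move all the mass of $p$ beyond index $i$ onto index $i$. The earlier terms of $\Theta$ are unchanged, the $i$-th term does not increase, and the later terms become zero. So $\Theta$ decreases by at least $2S_{i+1}$. On the set in (b), $\langle a,p\rangle$ decreases by at most $S_{i+1}$. The maximum may therefore be restricted to the first $i$ coordinates, which proves (b).

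**A separable bound for the remainder of $\Theta$.** Let $p'=p+v$ be another point of the simplex, and put $x_i=\tilde S_i'/\tilde S_i$ and $y_i=\tilde p_i'/\tilde p_i$. Direct computation gives

$$D_\Theta:=\Theta(p')-\Theta(p)-\langle\nabla\Theta(p),v\rangle=\sum_i\tilde S_i\big[3(x_i\log x_i-x_i+1)-x_i\log y_i+y_i-1\big].$$

Use $x\log(x/\sqrt y)\ge x-\sqrt y$ and $x\log x-x+1\ge(x-2)_+$. Each bracket is at least $(x_i-2)_++(\sqrt{y_i}-1)^2$. Hence

$$D_\Theta\ge\sum_i(\tilde S_i'-2\tilde S_i)_++\sum_i\frac{\tilde S_i}{\tilde p_i}\cdot\frac{v_i^2}{4\tilde p_i+2|v_i|}.\tag{7}$$

In particular, $\Theta$ is strictly convex. So $H$ is differentiable, and its gradient is the maximizing $p$.

Fix $p=\nabla H(a)$, and let $i_0$ be the last index with $S_{i_0}>N^{-2}$. Put

$$\pi_i=p_i+1/N,\qquad \tau_i=\begin{cases}\tilde S_i/\tilde p_i,&i\le i_0,\\ i-i_0,&i>i_0.\end{cases}$$

We claim that

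$$D_\Theta\ge\frac1{24}\sum_i\tau_i\min\{v_i^2/\pi_i,\ |v_i|\}.\tag{8}$$

There are three kinds of indices.

- For $i\le i_0$, the bound follows from the second sum in (7), since $\tilde p_i\le\pi_i$.
- For $i>i_0$ with $|v_i|\le8N^{-2}$, the term of that sum is at least $N^2v_i^2/24$. This suffices because $\tau_i/\pi_i\le N^2$.
- The remaining indices form a set $I$ on which $v_i>8N^{-2}$. For every $l>i_0$,
$$(\tilde S_l'-2\tilde S_l)_+\ge(S_l'-4N^{-2})_+\ge\frac12\sum_{i\in I,\ i\ge l}v_i .$$
Summing over $l>i_0$ gives $\frac12\sum_{i\in I}\tau_iv_i$.

This proves (8).

**Grouping the coordinates.** Let $t(x)=\min\{1,\|p\|\sqrt x\}$. Then $t$ is nondecreasing, $t(x)/x$ is decreasing, and $t(N)=1$.

Rank the coordinates in decreasing order of $\pi_i$. Let $r_i$ be the largest power of two not exceeding either $\tau_i$ or the rank of $i$. Since $\|\pi\|_1=2$ and $\|\pi\|\le2\|p\|$,

$$\pi_ir_i\le2t(r_i).\tag{9}$$

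Suppose that $x\le N/2$, $i\le i_0$ and $\tau_i\le x$. Then $p_i\ge S_i/x-N^{-3}\ge S_i/(2x)$, so $S_{i+1}\le e^{-1/(2x)}S_i$. There are thus at most $1+4x\mathcal L$ such indices.

For a power of two $j$, let $B_j=\{i:r_i\le j\}$. If $j\le N/4$, take $x=2j$. Adding the indices of small rank and those just after $i_0$ gives

$$|B_j|\le1+8j\mathcal L+4j\le13j\mathcal L .$$

For larger $j$, this bound is trivial. Let $A_j$ restrict a vector to $B_j$ and pad it with zeros to dimension $k_j$.

**Property (c).** By optimality of $p$, the remainder $D_H(h)$ of $H$ at $a$ is at most $\sup_v\{\langle h,v\rangle-D_\Theta\}$. Every admissible $v$ has $\sum_iv_i=0$ and $v_i\ge-\pi_i$.

Put $z=24h$ and $\nu=\max_i(z_i-r_i)_+$. Subtracting $\nu$ from each $z_i$ does not change $\langle z,v\rangle$. For $b\le r_i$,

$$\sup_{v\ge-\pi_i}\big\{bv-r_i\min\{v^2/\pi_i,|v|\}\big\}\le\pi_ir_i\,\psi(b/r_i).$$

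Apply this with $b=z_i-\nu$. By (8), (9) and $\psi(x+y)\le4\psi(x)+4\psi(y)$,

$$24D_H(h)\le8\sum_jt(j)\sum_{i\in B_j}\big[\psi(z_i/j)+\psi(\nu/j)\big],\tag{10}$$

where $j$ runs over $1,2,4,\dots,N$. Define

$$Y=\max_j\ t(j)\,j\,T_{k_j}(2A_jz/j^{3/2}).$$

Cauchy–Schwarz gives

$$\sum_{i\in B_j}\psi(z_i/j)\le\sqrt{13\mathcal L}\ j\,\psi(\|A_jz\|/j^{3/2}).$$

So the first part of each outer summand in (10) is at most $C\mathcal LY$.

The second part vanishes if $\nu=0$. Otherwise it is at most

$$13\mathcal L\,t(j)\,j\,\psi(\nu/j)\le13\mathcal L\,t(\nu)\,\nu,$$

by the two monotonicity properties of $t$. Choose $i$ with $\nu=z_i-r_i$, and let $j'$ be the largest power of two not exceeding $\min\{z_i,N\}$. Then $i\in B_{j'}$, $t(\nu)\le\sqrt2\,t(j')$, and $\nu\le2z_i-j'$. Since $k_{j'}\ge j'$, we get $t(\nu)\nu\le\sqrt2\,Y$.

There are $O(\mathcal L)$ values of $j$. Hence $D_H(h)\le C\mathcal L^2Y$, which is (c). ∎

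### A.5 Proof of Proposition 10

Conditions (M1) and (M2) are immediate. For (M3), take $K=1$ in (i). In the other two cases, stack the two matrices. This gives $K=2^{a+1/2}$ in (ii), by Weyl's inequalities, and $K=\sqrt2$ in (iii).

Below, "membership" means $T[k,\rho_n,s_n]\in\mathcal M(s_n)$.

**(i)** Put $X=L_0R^2/\epsilon$. Comparing second derivatives at zero shows that membership implies $n^2\le X+L_1R\sqrt n$. By (1), membership holds if $2kn^2\le X+L_1R\sqrt n$. The first statement, with $k=1$, bounds $\mathcal N$ from above. The second bounds it from below.

**(ii)** Put

$$Z=LR^{1+\nu-b}/\epsilon^{1-b},\qquad P=n^{(1+3\nu-b)/2}\,k^{(1+\nu)(1+2a)/2}.$$

Take $A=k^{-a}I$, and use (1) with $\psi(t)\le|t|^{1+\nu}$. This proves membership when $P\le Z$.

Conversely, suppose that membership holds with a matrix $A$. Let $\Pi$ project onto its right singular vectors of index greater than $k/2$. Some diagonal entry satisfies $\Pi_{jj}\ge1/2$. At $h=4\rho_nk^{-1/2}\Pi e_j$, the test function is at least $\epsilon/n$, while

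$$\|Ah\|\le4\rho_nk^{-1/2}(k/2)^{-a}.$$

Hence $P\le4^{2+a}Z$. Minimizing $kn$ subject to $P\gtrsim Z$ gives the formula.

**(iii)** By (1), with $A=I/\sqrt k$, membership holds if $kn^2\le X$ or $k\sqrt n\le Y$.

Conversely, every admissible $A$ has a column with $\|Ae_j\|\le k^{-1/2}$. Testing $h=2\rho_nk^{-1/2}e_j$ shows that membership implies $kn^2\le8X$ or $k\sqrt n\le4Y$.

Up to constants, $\mathcal N$ is therefore the minimum of $kn$ subject to $k,n\ge1$, $kn^2\ge X$ and $k\sqrt n\ge Y$. These constraints imply

$$kn\ge\max\{1,\ \sqrt X,\ Y,\ (XY^2)^{1/3}\}.$$

After rounding up to positive integers, the following choices attain this bound within a constant factor:

- $(k,n)=(Y,1)$ if $X\le Y$;
- $(k,n)=(1,\sqrt X)$ if $X\ge Y^4$;
- $(k,n)=\big(Y^{4/3}X^{-1/3},\ (X/Y)^{2/3}\big)$ otherwise. ∎
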